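# Iteration Complexity of Shor's r-Algorithm in Curved Ravines with Nonsmooth and Smooth Walls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shor's r-algorithm was designed for ravine functions, but its known rate estimates assume smoothness and strong convexity, which excludes curved ravines. We estimate its iteration count on the nonconvex functions $f=\varphi+a\|c\|^p$, where $p\ge1$ and the stiffness $a$ is sufficiently large. The bottom $c=0$ must be a regular manifold that is curved in every tangent direction. The method starts in the ravine, and each line search stops where $f$ first ceases to decrease. For nonsmooth walls ($p=1$), an $\varepsilon$-stationary point is found in $O(a/\varepsilon^2)$ iterations. If $\varphi$ also satisfies a Polyak–Łojasiewicz inequality on the bottom, then $O(a\ln(1/\varepsilon))$ iterations give accuracy $\varepsilon$ in function value. For every $p\ge 1$, a fixed stationarity tolerance is reached in $O(a^{1/(2p-1)})$ iterations. If the bottom is a hypersurface, or if $p\ge2$, no method that descends monotonically along straight segments can traverse the ravine with a smaller power of $a$. The constants depend on $\varphi$, $c$, $p$, the dimension, the starting level and the settings of the method, but not on $a$ or $\varepsilon$.

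**Keywords:** r-algorithm; space dilation; curved ravine; exact penalty; iteration complexity

**MSC:** 90C30; 90C26; 65K05

## 1. Introduction

We study the problem

$$f(x)=\varphi(x)+a\|c(x)\|^p\to\min,\qquad x\in R^n, \tag{1}$$

where $\varphi:R^n\to R$ and $c:R^n\to R^m$ are smooth, $1\le m<n$, $p\ge1$, and the norm is Euclidean. For large $a$, the function $f$ has a narrow ravine with bottom $M=\{x:c(x)=0\}$. The case $p=2$ contains quadratic penalties and Rosenbrock's function. The case $p=1$ is an exact penalty, which is nondifferentiable along the whole bottom.

The r-algorithm of Shor and Zhurbenko [1,2] treats ravines by dilating the space along the difference of successive subgradients. Shor proved its convergence, without a rate, to an isolated local minimum of a piecewise smooth function [2, Chapter 3]. He assumed that the steps tend to zero and that the active gradients are linearly independent away from the minimum. Burke, Lewis and Overton [3] proved linear convergence on convex quadratics in two variables. Guo and Lewis [4] observed that the dilation can cycle on a nonsmooth convex problem.

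The closest estimates are those of Tovbis, Krutikov and Kazakovtsev [5] and of Krutikov et al. [6]. They give a linear rate for strongly convex functions with a Lipschitz gradient, governed by the condition number in the best *fixed* coordinate system. The experiments in [6] go further. They show the r-algorithm outperforming BFGS in several tests with curved ravines, and the authors attribute this to its reliance on level surfaces rather than second derivatives. They also ask whether the metric can equalize the level surfaces of nonsmooth functions. Their theorems reach neither situation, since a curved ravine is nonconvex and no fixed linear transformation straightens it.

Related results concern other methods. BFGS often works on nonsmooth ravines in practice [7], although it can fail even on convex functions [8]. Specially designed first-order methods converge locally and nearly linearly along nonsmooth [9] and degenerate smooth [10] ravines. Methods given $\varphi$, $c$ and their derivatives separately have $O(\varepsilon^{-2})$ complexity on exact penalties [11]. The r-algorithm sees only values and subgradients of the sum (1), and it is not told $a$ or $p$. Jarre [12] obtained lower bounds in a curved ravine by counting the segments of a descent path, and we adopt his viewpoint. We know of no earlier complexity bound for the r-algorithm in a curved ravine.

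Our results assume that $a$ is large, that the bottom is regular and curved in all tangent directions (Condition 1), and that the method starts in the ravine and descends monotonically along each step. They are the following.

(1) The convergence estimate of [5,6] is extended from a fixed reference metric to a moving one (Theorem 1). We then construct a metric that equalizes the level surfaces of (1), both on the walls and at the kink (Theorem 2).

(2) For $p=1$, the r-algorithm finds an $\varepsilon$-stationary point in $O(a/\varepsilon^2)$ iterations (Theorem 3). Under a Polyak–Łojasiewicz inequality on the bottom, it converges linearly from anywhere in the ravine, in $O(a\ln(1/\varepsilon))$ iterations (Theorem 4).

(3) For every $p\ge1$, it reaches a fixed stationarity tolerance in $O(a^{1/(2p-1)})$ iterations (Theorem 3). For $p>1$ and a unique nondegenerate critical point on the bottom, with a nonzero multiplier unless $p=2$, accuracy $\varepsilon$ costs only $O(\ln(1/\varepsilon))$ further iterations (Theorem 5).

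(4) If $m=1$ or $p\ge2$, the exponent $1/(2p-1)$ is optimal among all methods that descend monotonically along segments (Theorem 6 and Corollary 1). This class includes BFGS and Newton's method with such line searches.

The exponent has a simple meaning. A tangent step of length $h$ leaves the bottom by about $h^2$. It gains about $h$ in $\varphi$ and loses about $ah^{2p}$ on the wall, and these balance at $h=a^{-1/(2p-1)}$. The work lies in showing that the r-algorithm sustains this speed on average.

Section 2 defines the methods and the ravines. Section 3 treats the moving metric. Sections 4 and 5 prove the upper and lower bounds. Section 6 applies them to test functions, and Section 7 concludes.

## 2. Space Dilation Methods and Curved Ravines

We write $(\cdot,\cdot)$ for the dot product, $J(x)$ for the Jacobian of $c$, and $\operatorname{cond}$ for the spectral condition number. The subdifferential of (1) is

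$$\partial f(x)=\{\nabla\varphi(x)+J(x)^T\lambda:\ \lambda\in\partial(a\|\cdot\|^p)(c(x))\}.$$

If $c(x)\ne0$, then $\lambda=pa\|c\|^{p-2}c$. If $c(x)=0$, then $\lambda=0$ for $p>1$, while for $p=1$ any $\|\lambda\|\le a$ is allowed.

Given $x_0$, $g_0\in\partial f(x_0)$ and $H_0\succ0$, the r-algorithm is

$$x_{k+1}=x_k-\gamma_ks_k,\qquad s_k=H_kg_k, \tag{2}$$

$$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_ky_ky_k^TH_k}{(y_k,H_ky_k)},\qquad y_k=g_k-g_{k+1}, \tag{3}$$

with $1<\alpha_-\le\alpha_k\le\alpha_+$. Since $f$ is nonconvex, the line search must be specified. Following Curry [13] and Shor [2], we take the least $\gamma_k\ge0$ at which the right derivative of $\gamma\mapsto f(x_k-\gamma s_k)$ is nonnegative. We then take any $g_{k+1}\in\partial f(x_{k+1})$ with $(g_{k+1},s_k)\le0$.

Both choices exist when the sublevel set is bounded, because the right derivative equals $\max_{g\in\partial f}(-g,s_k)$ and is upper semicontinuous. At a kink, $\gamma_k=0$ is possible.

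Only two properties of this method will be used. Fix $\nu\in(0,1]$.

**Definition 1.** A sequence $x_k$, $g_k\in\partial f(x_k)$, $H_k\succ0$, which terminates exactly when $g_k=0$, is a *monotone dilation process* if the following hold.

- Every step is monotone:
$$f(x_{k+1})\le f(x)\le f(x_k)\quad\text{for all }x\in[x_k,x_{k+1}]. \tag{4}$$
- Every iteration is a dilation or a skip, and no two consecutive iterations are skips. A skip sets $H_{k+1}=H_k$. A dilation uses (3) and satisfies
$$(y_k,H_ky_k)\ge\nu\,(g_k,H_kg_k). \tag{5}$$

The r-algorithm is such a process, with $\nu=1$ and no skips. Inexact searches also qualify. If (4) holds and $(g_{k+1},s_k)\le\theta(g_k,s_k)$ with a fixed $\theta\in[0,1)$, the Cauchy–Schwarz inequality gives (5) with $\nu=(1-\theta)^2$.

The Hestenes–Stiefel method of [6] qualifies after adding a restart in the spirit of Powell [14]. One skips the update when (5) fails. One resets $s_{k+1}=H_{k+1}g_{k+1}$ after a skip, and also when $(s_{k+1},g_{k+1})\le0$.

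**Condition 1.** The function $\varphi\in C^2$ is bounded below, and $c\in C^4$. For a fixed level $F$, put
$$\Omega_r=\{x:\varphi(x)\le F,\ \|c(x)\|\le r\},\qquad Z=\Omega_0 .$$
The set $\Omega_1$ is compact and $Z$ is nonempty. At every $x\in Z$, the matrix $J(x)$ has rank $m$ and

$$D^2c(x)[u,u]\ne0\quad\text{whenever }u\ne0,\ J(x)u=0. \tag{6}$$

Property (6) says that the bottom bends in every tangent direction. It holds for curves with nonzero curvature. It also holds whenever some linear combination of the components of $c$ has a definite Hessian, as for ellipsoids, products of spheres and orthogonality constraints.

Condition 1 is assumed throughout, except in Section 3. The letter $C$ denotes positive constants that may change from line to line. They depend on $\varphi,c,F,p,n,\alpha_\pm,\nu$, and never on $a,\varepsilon,x_0,H_0$. The same applies to the threshold $a_0\ge1$.

The sets $\Omega_r$ shrink to $Z$ as $r\to0$. With $D=1+F-\inf\varphi$, we have

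$$\{f\le F\}\subset\Omega_r\quad\text{for } r=(D/a)^{1/p}. \tag{7}$$

Fix a compact neighborhood $U$ of $Z$ on which $J$ has rank $m$ and

$$\|J(x)u\|+\|D^2c(x)[u,u]\|\ge1/C\quad\text{for }\|u\|=1. \tag{8}$$

On $U$ define $J^+=J^T(JJ^T)^{-1}$, the projector $P=I-J^+J$ onto $\ker J$, and the slope along the ravine
$$\sigma(x)=\|P(x)\nabla\varphi(x)\|.$$
A point of $Z$ with $\sigma=0$ is called *critical*. The functions $\nabla\varphi$, $J$, $J^+$ and $\sigma$ are bounded on $U$ and uniformly Lipschitz along segments in $U$. We put $\varphi^*=\min_M\varphi$, $f^*=\min f$, $f_k=f(x_k)$ and $\Delta_k=f_k-f_{k+1}$.

**Lemma 1.** *There is $r_0\in(0,1]$ such that $\Omega_{r_0}\subset U$ and every segment $[x,x+v]\subset\Omega_{r_0}$ satisfies*

$$\|v\|^2+\|J(x)v\|\le C\max_{\xi\in[x,x+v]}\|c(\xi)-c(x)\|. \tag{9}$$

**Proof of Lemma 1.** Denote the maximum by $b$, so that $b\le2r_0$. By Taylor's formula, the polynomial $tJv+\frac12t^2D^2c[v,v]$ has norm at most $b+C\|v\|^3$ on $[0,1]$. Its coefficients therefore satisfy
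$$\|Jv\|+\|D^2c[v,v]\|\le C(b+\|v\|^3).$$
For $\|v\|\le1$, the left side is at least $\|v\|^2/C$ by (8). The cubic term can thus be absorbed when $\|v\|\le v_0$, where $v_0$ depends only on the bounds on $U$. This proves (9) for such segments. For small $r_0$, it excludes segments of length exactly $v_0$, and hence all longer ones. $\square$

## 3. Properties of the Space Dilation in a Moving Metric

The analysis in [5,6] compares the growth of the trace of $A_k=H_k^{-1}$ with that of its determinant, a device also familiar from quasi-Newton theory [15]. We make a similar comparison against a metric that changes with $k$.

**Theorem 1.** *Consider $N$ iterations of a monotone dilation process, and let $G_0,\dots,G_N$ be arbitrary positive definite matrices. Suppose that $e^{-d_k}G_k\preceq G_{k+1}\preceq e^{d_k}G_k$, and put*

$$\chi_k=\min\left\{2\ln\alpha_+,\ \frac{\alpha_+^2}{\nu}\,\frac{(y_k,G_k^{-1}y_k)}{(g_k,G_k^{-1}g_k)}\right\}.$$

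*Then*

$$\frac{(N-1)\ln\alpha_-}{n}\le\ln\operatorname{cond}H_0+\ln\operatorname{cond}G_0+\sum_{k<N}(2d_k+\chi_k). \tag{10}$$

**Proof of Theorem 1.** For positive definite $A$ and $G$, let $\mu(A,G)$ be the largest eigenvalue of $G^{-1}A$, and set
$$\Psi(A,G)=\ln\mu(A,G)-\tfrac1n\ln\det(G^{-1}A).$$
Then $0\le\Psi(A,G)\le\ln\operatorname{cond}A+\ln\operatorname{cond}G$.

At a dilation, the Sherman–Morrison formula gives, as in [6, Lemma 1],

$$A_{k+1}=A_k+(\alpha_k^2-1)\frac{y_ky_k^T}{(y_k,H_ky_k)},\qquad \det A_{k+1}=\alpha_k^2\det A_k .$$

Since $y_ky_k^T\preceq(y_k,H_ky_k)A_k$, we have

$$A_k\preceq A_{k+1}\preceq\alpha_+^2A_k. \tag{11}$$

Let $\mu=\mu(A_k,G_k)$. From $A_k\preceq\mu G_k$ and (5) we get $(y_k,H_ky_k)\ge\nu(g_k,G_k^{-1}g_k)/\mu$. Also $y_ky_k^T\preceq(y_k,G_k^{-1}y_k)G_k$. Consequently,

$$A_{k+1}\preceq\mu\left[1+\frac{\alpha_+^2}{\nu}\frac{(y_k,G_k^{-1}y_k)}{(g_k,G_k^{-1}g_k)}\right]G_k .$$

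Together with (11), this yields
$$\Psi(A_{k+1},G_k)\le\Psi(A_k,G_k)+\chi_k-\tfrac2n\ln\alpha_- .$$

At a skip, $\Psi(A_{k+1},G_k)=\Psi(A_k,G_k)$. In either case, replacing $G_k$ by $G_{k+1}$ changes each of the two terms of $\Psi$ by at most $d_k$. At least $(N-1)/2$ of the iterations are dilations. Summing over $k$ and using $\Psi\ge0$ proves (10). $\square$

We call $2d_k+\chi_k$ the *cost* of iteration $k$. By (10), the costs cannot remain small for long. We now construct a metric in which every iteration has either a small cost or a definite decrease of $f$.

## 4. Convergence Rate of the Space Dilation Method in a Curved Ravine

### 4.1. A Metric That Equalizes the Level Surfaces

Let $\eta\in(0,1]$ be a small number, to be fixed below. For $x\in\Omega_{r_0}$ define

$$R(x)=\max\left\{\|c(x)\|,\ \Big(\frac{\eta\,\sigma(x)}{a}\Big)^{2/(2p-1)}\right\},\qquad \Lambda(x)=aR(x)^{p-1},\qquad E(x)=aR(x)^p .$$

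These are the local width of the ravine, and the slope and height of the wall at that width. We take $a\ge\max_U\sigma$, so that $R\le1$. By definition,

$$\eta\sigma\le\Lambda\sqrt R,\quad\text{with equality if }\|c\|<R. \tag{12}$$

Where $R(x)>0$, put

$$G(x)=I+\frac{J(x)^TJ(x)}{R(x)},\qquad \|u\|_x^2=(u,G(x)u),\qquad \|g\|_{*x}^2=(g,G(x)^{-1}g).$$

The ball of radius $\sqrt R$ in this metric has size about $\sqrt R$ along the ravine and about $R$ across it. By duality,

$$\|g\|_{*x}\le\|g\|,\qquad\|J(x)^T\lambda\|_{*x}\le\sqrt{R(x)}\,\|\lambda\|. \tag{13}$$

Up to the end of Lemma 3, the constants do not depend on $\eta$.

**Lemma 2.** *Let $\eta$ be sufficiently small, $R(x)>0$, $\Lambda(x)\ge1/\eta$ and $g\in\partial f(x)$. Then*

$$\|g\|_{*x}\ge\frac{\Lambda\sqrt R}{\eta}\ \text{ if }\|c\|<R,\qquad\|g\|_{*x}\ge\frac{\Lambda\sqrt R}{C}\ \text{ if }\|c\|=R .$$

**Proof of Lemma 2.** Write $g=\nabla\varphi+J^T\lambda$. For $u=P\nabla\varphi$ we have $(g,u)=\sigma^2$ and $\|u\|_x=\sigma$. Hence $\|g\|_{*x}\ge\sigma$, and (12) gives the first bound.

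If $\|c\|=R$, then $\|\lambda\|=p\Lambda\ge1/\eta$. For $u=J^+\lambda$ we have $(g,u)\ge\|\lambda\|^2-C\|\lambda\|\ge\|\lambda\|^2/2$ and $\|u\|_x\le C\|\lambda\|/\sqrt R$. This gives the second bound. $\square$

Consider a segment $[x,x']\subset\Omega_{r_0}$ with $R(x),R(x')>0$, and put

$$v=x'-x,\qquad \bar R=\max_{[x,x']}R,\qquad\bar\Lambda=a\bar R^{p-1},\qquad X=\frac{\bar R}{\min\{R(x),R(x')\}}\ge1 .$$

Lemma 1 gives

$$\|v\|^2+\|J(x)v\|\le C\bar R. \tag{14}$$

The triangle inequality gives

$$\|u\|_{x'}\le\Big(\|u\|^2+\frac{\|J(x)u\|^2}{R(x')}\Big)^{1/2}+\frac{C\|v\|\,\|u\|}{\sqrt{R(x')}}\le\sqrt X\Big(1+\frac{C\|v\|}{\sqrt{\bar R}}\Big)\|u\|_x ,$$

and the same holds with $x$ and $x'$ interchanged. Thus

$$e^{-d}G(x)\preceq G(x')\preceq e^dG(x),\qquad d=\ln X+C\|v\|/\sqrt{\bar R}. \tag{15}$$

Call the segment *short* if $\|v\|^2+\|J(x)v\|\le\eta^2\bar R$, and *long* otherwise.

The next lemma shows that the subgradient hardly changes along a short segment, even when the segment meets the kink. The jump at the kink is normal to the bottom, and the dual norm gives it little weight. This is a quantitative form of the model in [6] in which the subgradients lie in a hyperplane $(s,g)=1$. A related idea underlies Shor's convergence proof [2].

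**Lemma 3.** *Let $\eta$ be sufficiently small, let the segment be short, and let $\Lambda(x)\ge1/\eta$. Then $d\le C\eta$, and all $g\in\partial f(x)$, $g'\in\partial f(x')$ satisfy*
$$\|g-g'\|_{*x}\le C\eta\|g\|_{*x}.$$

**Proof of Lemma 3.** Any two points $\xi,\xi'$ of the segment satisfy

$$\|c(\xi)-c(\xi')\|\le\|J(x)v\|+C\|v\|^2\le C\eta^2\bar R, \tag{16}$$

$$\frac\eta a|\sigma(\xi)-\sigma(\xi')|\le\frac{C\eta^2\sqrt{\bar R}}a=\frac{C\eta^2}{\bar\Lambda}\bar R^{\,p-1/2}\le C\eta^2\bar R^{\,p-1/2}.$$

At a point where $R=\bar R$, either $\|c\|=\bar R$ or $\eta\sigma/a=\bar R^{\,p-1/2}$. Since $2/(2p-1)\le2$, in both cases $R\ge(1-C\eta^2)^2\bar R$ on the whole segment. Hence $d\le C\eta$ by (15). It also follows that $\bar R\le2R$ and $\bar\Lambda\le C\Lambda$, where from now on $R$ and $\Lambda$ are evaluated at $x$.

Let $\lambda,\lambda'$ be the multipliers of $g,g'$. Both have norm at most $p\bar\Lambda$. We have

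$$g-g'=\nabla\varphi(x)-\nabla\varphi(x')+(J(x)-J(x'))^T\lambda'+J(x)^T(\lambda-\lambda').$$

By (13), the bound $\|v\|\le\eta\sqrt{\bar R}$ and $\Lambda\ge1$,

$$\|g-g'\|_{*x}\le C\eta\Lambda\sqrt R+\sqrt R\,\|\lambda-\lambda'\|. \tag{17}$$

If $\|c(x)\|<R$, the right side of (17) is at most $C\Lambda\sqrt R$, and the first bound of Lemma 2 finishes the proof.

If $\|c(x)\|=R$, then (16) gives $\|c(x')-c(x)\|\le C\eta^2R\le R/2$. On the ball of radius $R/2$ about $c(x)$, the map $z\mapsto pa\|z\|^{p-2}z$ has Lipschitz constant at most $CaR^{p-2}$. Thus $\|\lambda-\lambda'\|\le C\eta^2\Lambda$. The right side of (17) is then at most $C\eta\Lambda\sqrt R$, and the second bound of Lemma 2 applies. $\square$

Write $\operatorname{osc}$ for the difference between the maximum and the minimum of a function on a segment. Along a long segment, a gain in $\varphi$ could conceivably cancel a loss on the wall. The curvature of the bottom rules this out.

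**Lemma 4.** *For each $\eta$ there are $\delta\in(0,1]$, $r\in(0,r_0]$, $a_0$ and $\Lambda_0$ with the following property. If $a\ge a_0$, every long segment in $\Omega_r$ with $\bar\Lambda\ge\Lambda_0$ satisfies*
$$\operatorname{osc}f\ge\delta a\bar R^p.$$

**Proof of Lemma 4.** Otherwise there is a sequence of values of $a$ and of long segments in sets $\Omega_r$ along which
$$a\to\infty,\qquad r\to0,\qquad\bar\Lambda\to\infty,\qquad \operatorname{osc}f/(a\bar R^p)\to0 .$$
Then $\bar R\to0$. By (14), we may pass to a subsequence on which

$$x\to\bar x\in Z,\qquad v/\sqrt{\bar R}\to u,\qquad J(x)v/\bar R\to l,\qquad c(x)/\bar R\to w .$$

These limits satisfy $J(\bar x)u=0$ and $\|u\|^2+\|l\|\ge\eta^2$. By Taylor's formula, uniformly for $t\in[0,1]$,

$$c(x+tv)/\bar R\to z(t)=w+lt+qt^2,\qquad q=\tfrac12D^2c(\bar x)[u,u].$$

By (6), $q=0$ only if $u=0$.

Next, write $v=Pv+J^+Jv$. Using (12) and $a\bar R^p=\bar\Lambda\bar R$, we get

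$$\frac{|(\nabla\varphi(x),v)|}{a\bar R^p}\le\frac{\sigma(x)\|v\|+C\|Jv\|}{\bar\Lambda\bar R}\le\frac{\|v\|}{\eta\sqrt{\bar R}}+\frac C{\bar\Lambda}.$$

We may therefore assume that $(\nabla\varphi(x),v)/(a\bar R^p)\to\beta$, where $|\beta|\le\|u\|/\eta$. The nonlinear part of $\varphi$ on the segment is $O(\bar R)=o(a\bar R^p)$. Hence

$$\frac{f(x+tv)-\varphi(x)}{a\bar R^p}\to\beta t+\|z(t)\|^p$$

uniformly on $[0,1]$. The limit has zero oscillation, so it equals a constant $b$.

If $\beta=0$, the polynomial $\|z(t)\|^2$ is constant. Then $q=0$ and $l=0$, and so $u=0$. This contradicts $\|u\|^2+\|l\|\ge\eta^2$.

If $\beta\ne0$, then $u\ne0$ and $q\ne0$, so the polynomial $\|z(t)\|^2$ has degree four. It equals $(b-\beta t)^{2/p}$ on $(0,1)$. By analyticity, it does so on the whole half-line where $b-\beta t>0$. Comparing growth at infinity gives $4=2/p$, which is impossible for $p\ge1$. $\square$

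**Theorem 2.** *Under Condition 1, there are constants $\eta,r,\Lambda_0,a_0,C$ with the following property. Let $a\ge a_0$, and let the first $N$ segments of a monotone dilation process lie in $\Omega_r$. Suppose that $R(x_k)>0$ and $\Lambda(x_k)\ge\Lambda_0$ for $0\le k\le N$. Then $g_N\ne0$ and*

$$N\le C\left[1+\ln\operatorname{cond}H_0+\ln\frac1{R(x_0)}+\sum_{k<N}\ln\Big(1+\frac{\Delta_k}{\min\{E(x_k),E(x_{k+1})\}}\Big)\right]. \tag{18}$$

**Proof of Theorem 2.** Apply Theorem 1 with $G_k=G(x_k)$ and with $d_k$ from (15). By Lemma 3, we can fix $\eta$ so small that every short step costs at most $(\ln\alpha_-)/(2n)$. Then take $\delta$, $r$, $a_0$ and $\Lambda_0\ge1/\eta$ from Lemma 4. Lemma 2 shows that $g_N\ne0$.

For a long step, (4) and Lemma 4 give
$$\Delta_k=\operatorname{osc}f\ge\delta a\bar R^p\ge\delta X\min\{E(x_k),E(x_{k+1})\}.$$
By (14), (15) and $\chi_k\le2\ln\alpha_+$, its cost is at most

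$$C(1+\ln X)\le C\ln(1+X)\le\frac C\delta\ln(1+\delta X).$$

This is at most a constant multiple of the $k$th term of the sum in (18). The short steps contribute at most $N(\ln\alpha_-)/(2n)$ to (10), and we move this to the left side. Finally, $\operatorname{cond}G_0\le C/R(x_0)$. $\square$

From now on $\eta$ is fixed, and constants may depend on it. By (4) and (7), a process with $f(x_0)\le F$ stays in $\Omega_r$ once $a$ is large.

### 4.2. Reaching a Stationary Point

**Theorem 3.** *Under Condition 1, there are $a_0$ and $C$ with the following property. Let $0<\varepsilon\le1$ and $a\varepsilon^{2p-2}\ge a_0$. Every monotone dilation process with $f(x_0)\le F$ reaches a point satisfying*

$$\sigma(x_k)\le\varepsilon,\qquad\|c(x_k)\|\le(\varepsilon/a)^{2/(2p-1)} \tag{19}$$

*at some*

$$k\le C\left(a^{1/(2p-1)}\varepsilon^{-2p/(2p-1)}+\ln\operatorname{cond}H_0\right).$$

*For $p=1$ and $a\ge a_0$, this holds for all $\varepsilon\in(0,1]$, with leading term $a/\varepsilon^2$. In that case the process either terminates at a point with $0\in\partial f$ or has such a limit point.*

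**Proof of Theorem 3.** Put $h=(\varepsilon/a)^{1/(2p-1)}\le1$, so that $ah^{2p}=\varepsilon h$. Suppose that (19) fails for $k=0,\dots,N$. Then $R(x_k)\ge\eta^2h^2$, and therefore

$$E(x_k)\ge\eta^{2p}\varepsilon h,\qquad\Lambda(x_k)\ge\eta^{2p-2}\,(a\varepsilon^{2p-2})^{1/(2p-1)}.$$

For large $a_0$, the last quantity exceeds $\Lambda_0$. So Theorem 2 applies, and the process does not terminate at $x_N$. Since $\sum\Delta_k\le D$, the sum in (18) is at most $C/(\varepsilon h)$. So is $1+\ln(1/R(x_0))$. This gives the stated bound.

If $p=1$ and the process is infinite, apply the bound to its tails with $\varepsilon\to0$. We obtain a critical limit point in $Z$. There $\nabla\varphi+J^T\lambda=0$ with $\|\lambda\|\le C\le a$, so $0\in\partial f$. $\square$

### 4.3. Linear Convergence for Nonsmooth Walls

**Condition 2.** The Polyak–Łojasiewicz inequality $\varphi(x)-\varphi^*\le C\sigma(x)^2$ holds for all $x\in M$ in a neighborhood of $Z$.

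This condition concerns only the bottom. It requires neither convexity nor a unique minimizer.

**Theorem 4.** *Under Conditions 1 and 2, there are $a_0$ and $C$ with the following property. Let $0<\varepsilon\le1$ and $a\varepsilon^{p-1}\ge a_0$. Every monotone dilation process with $f(x_0)\le F$ reaches $f_k-f^*\le\varepsilon$ at some*

$$k\le C\big(a\ln(2/\varepsilon)+\ln\operatorname{cond}H_0\big)\quad\text{if }p=1,$$

$$k\le C\big(a^{1/(2p-1)}+\ln\operatorname{cond}H_0\big)\quad\text{if }p>1 .$$

*For $p=1$ and $a\ge a_0$, the iterates terminate at a minimizer of $f$ or converge to one R-linearly.*

**Proof of Theorem 4.** Put $e(x)=f(x)-\varphi^*$ and $e_k=e(x_k)$. Since $J$ has full rank on the compact set $Z$, the implicit function theorem gives $\operatorname{dist}(x,M)\le C\|c(x)\|$ near $Z$. Compare a point $x\in\{f\le F\}$ with a nearest point of $M$, and use Condition 2 there. For large $a$ we obtain

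$$a\|c\|^p-C\|c\|\le e(x)\le a\|c\|^p+C\|c\|+C\sigma(x)^2. \tag{20}$$

The left side is at least $-\varepsilon/2$. This is clear if $C\|c\|\le\varepsilon/2$, and otherwise $a\|c\|^{p-1}\ge C$ for large $a_0$. Hence $\varphi^*-f^*\le\varepsilon/2$, and it suffices to reach $e_k\le\varepsilon/2$.

Suppose that $e_k>\varepsilon/2$ for $k\le N$. By (12) and (20),
$$e\le CR(1+\Lambda^2).$$
Thus at each of these iterates $R>0$ and $a\varepsilon^{p-1}\le C\Lambda(1+\Lambda^2)^{p-1}$. For large $a_0$, this forces $\Lambda\ge\Lambda_0\ge1$, so Theorem 2 applies. Moreover, $e\le C\Lambda^2R=Ca^2R^{2p-1}$, which gives

$$E(x_k)\ge\mathcal E(e_k),\qquad\mathcal E(t)=C^{-1}(t^p/a)^{1/(2p-1)},\qquad\ln\frac1{R(x_0)}\le C\ln\frac{2a}\varepsilon .$$

The function $\mathcal E$ is increasing, and $p/(2p-1)\le1$. The $k$th term of the sum in (18) is therefore at most

$$\ln\Big(1+\frac{\Delta_k}{\mathcal E(e_{k+1})}\Big)\le\ln\frac{\mathcal E(e_k)}{\mathcal E(e_{k+1})}+\frac{\Delta_k}{\mathcal E(e_k)}\le\ln\frac{e_k}{e_{k+1}}+\int_{e_{k+1}}^{e_k}\frac{dt}{\mathcal E(t)} .$$

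Summation yields

$$N\le C\left[\ln\operatorname{cond}H_0+\ln\frac{2a}\varepsilon+a^{1/(2p-1)}\int_{\varepsilon/2}^{D}t^{-p/(2p-1)}\,dt\right].$$

For $p=1$, the integral equals $\ln(2D/\varepsilon)$. For $p>1$, it is bounded, and $\ln(1/\varepsilon)\le(\ln a)/(p-1)$. Both estimates follow.

Finally, let $p=1$. Then (20) gives $f^*=\varphi^*$ and $\|c\|\le2e/a$ on $\{f\le F\}$. By (4) and Lemma 1, $\|x_{k+1}-x_k\|^2\le Ce_k/a$. Since $e_k$ tends to zero R-linearly, the iterates converge R-linearly to a minimizer. $\square$

### 4.4. The Final Stage for Smooth Walls

For $p>1$, Theorem 4 stops at an accuracy of order $a^{-1/(p-1)}$. This restriction can be removed at a nondegenerate minimum.

**Condition 3.** The set $Z$ contains exactly one critical point $\bar x$. With its multiplier $\bar\lambda$, the Lagrangian $L=\varphi+(\bar\lambda,c)$ satisfies $\nabla L(\bar x)=0$, and $\nabla^2L(\bar x)$ is positive definite on $\ker J(\bar x)$.

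Condition 3 implies Condition 2. Indeed, $\bar x$ is a nondegenerate minimizer of $\varphi$ on $M$, and $\sigma>0$ on the rest of the compact set $Z$.

**Theorem 5.** *Let Conditions 1 and 3 hold and let $p>1$. Suppose that $p=2$ or $\bar\lambda\ne0$. There are $a_0$ and $C$ such that, for all $a\ge a_0$ and $\varepsilon\in(0,1]$, every monotone dilation process with $f(x_0)\le F$ reaches $f_k-f^*\le\varepsilon$ at some*

$$k\le C\big(a^{1/(2p-1)}+\ln(1/\varepsilon)+\ln\operatorname{cond}H_0\big).$$

**Proof of Theorem 5.** Put $\rho=a^{-1/(p-1)}$, so that $a\rho^p=\rho$. By Theorem 4, after $k_1\le C(a^{1/(2p-1)}+\ln\operatorname{cond}H_0)$ iterations the process enters
$$S=\{x:f(x)\le\min(F,\varphi^*+C\rho)\}.$$
As $a\to\infty$, this set shrinks to $\bar x$.

*Rescaling.* The second-order condition gives $L-\varphi^*+C\|c\|^2\ge\|x-\bar x\|^2/C$ near $\bar x$. Hence on $S$,
$$\|x-\bar x\|^2/C+a\|c\|^p-C\|c\|\le C\rho .$$
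It follows that $\|c\|$, $\|x-\bar x\|^2$ and $\|J(\bar x)(x-\bar x)\|$ are all at most $C\rho$ on $S$. Introduce coordinates $\zeta=(u,l)\in\ker J(\bar x)\times R^m$ by
$$x=\bar x+\sqrt\rho\,u+\rho J^+(\bar x)l .$$
In these coordinates $S$ lies in a closed ball $K$ independent of $a$.

On bounded sets, $c/\rho$ converges in $C^2$ to $w=l+\frac12D^2c(\bar x)[u,u]$, and $(L-\varphi^*)/\rho$ converges in $C^2$ to $\frac12(\nabla^2L(\bar x)u,u)$. Therefore $\hat f=(f-\varphi^*)/\rho$ converges in $C^1$ to

$$\Phi=\tfrac12(\nabla^2L(\bar x)u,u)-(\bar\lambda,w)+\|w\|^p .$$

*The limit function.* In the variables $(u,w)$, the function $\Phi$ is strictly convex and coercive. So it has a single stationary point $\zeta^*$, its minimizer, and we enlarge $K$ to contain $\zeta^*$ in its interior. If $\bar\lambda\neq0$, then $w\ne0$ at $\zeta^*$. Thus, under either hypothesis, the convergence is $C^2$ near $\zeta^*$ and $\nabla^2\Phi(\zeta^*)\succ0$.

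Moreover, $\Phi$ is not constant on any nondegenerate segment. If $u$ is fixed on the segment, this follows from strict convexity in $w$. If $u$ varies, then $W(t)=\|w(t)\|^2$ is a polynomial of degree four by (6). Constancy of $\Phi$ would give $W^{p/2}=Q$ for a nonzero polynomial $Q$ of degree at most two. Then $pW'Q=2WQ'$, and comparison of leading coefficients gives $4p=2\deg Q\le4$. This contradicts $p>1$.

*The costs.* We can now fix $b>0$ and a ball $K_0$ about $\zeta^*$ such that, for all large $a$:

- on $K_0$, the function $\hat f$ is strongly convex and has a Lipschitz gradient, with constants independent of $a$;
- the set $K\cap\{\hat f\le\Phi(\zeta^*)+b\}$, which contains the minimizer of $f$, lies in $K_0$;
- $\|\nabla\hat f\|\ge1/C$ on the rest of $K$.

Apply Theorem 1 from iteration $k_1$, with the constant metric $G$ that is Euclidean in $\zeta$. Then $d_k=0$. Write $\hat\Delta_k=\Delta_k/\rho$, so that $\sum_{k\ge k_1}\hat\Delta_k\le C$.

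First let $\hat f(\zeta_k)>\Phi(\zeta^*)+b$. By compactness, the oscillation of $\Phi$ is bounded away from zero on the segments in $K$ whose length is at least a given positive number. The same then holds for $\hat f$ when $a$ is large. By uniform continuity of $\nabla\Phi$, there is thus $\delta_1>0$ such that, for large $a$, $\hat\Delta_k\le\delta_1$ implies $\chi_k\le(\ln\alpha_-)/(2n)$. Since $\chi_k$ is bounded, we get
$$\chi_k\le\frac{\ln\alpha_-}{2n}+C\hat\Delta_k .$$

In the remaining case the step lies in $K_0$. Strong convexity at its midpoint, together with (4), gives $\|\zeta_{k+1}-\zeta_k\|^2\le C\hat\Delta_k$. Also $\|\nabla\hat f(\zeta_k)\|^2\ge(\hat f(\zeta_k)-\min\hat f)/C$. Hence
$$\chi_k\le\frac{C\Delta_k}{f_k-f^*}\le C\ln\frac{f_k-f^*}{f_{k+1}-f^*}.$$

If $f_N-f^*>\varepsilon$, then $g_N\neq 0$, and (10) gives
$$N-k_1\le C\big(1+\ln(1/\varepsilon)+\ln\operatorname{cond}G+\ln\operatorname{cond}H_{k_1}\big).$$
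Here $\operatorname{cond}G\le C/\rho$, and $\operatorname{cond}H_{k_1}\le\alpha_+^{2k_1}\operatorname{cond}H_0$ by (11). The estimate follows. $\square$

**Remark 1.** A closed ravine can also be entered from high on its wall. Suppose that $\{\|c\|\le1\}$ is compact and that $F$ bounds $\varphi$ on this set. Let $\|c(x_0)\|\le r/2$, with $r$ from Theorem 2, so that $f(x_0)$ may be of order $a$. For large $a$, the process stays in $\Omega_r$. While $f_k\ge F+1$, we have $E(x_k)\ge f_k-F\ge1$, $R(x_k)\ge a^{-1/p}$ and $\Lambda(x_k)\ge a^{1/p}$. The sum in (18) is then at most $\ln(f_0-F)\le\ln a$. So the level $F+1$ is reached within $C(\ln a+\ln\operatorname{cond}H_0)$ iterations. By (11), Theorems 3–5 then apply with bounds of the same order, provided their conditions hold at the level $F+1$.

## 5. Optimality among Monotone Descent Methods

A *monotone path* is any polygonal path that satisfies (4). Its directions may be chosen with complete knowledge of $f$.

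**Theorem 6.** *Let Condition 1 hold. Put $\vartheta=1/(2p-1)$ if $m=1$ or $p\ge2$, and $\vartheta=2/(3p)$ otherwise. For each $\ell>0$ there is $C_\ell$ such that, for large $a$, every monotone path in $\{f\le F\}$ of length at least $\ell$ has at least $a^\vartheta/C_\ell$ segments.*

**Proof of Theorem 6.** Let $\psi=\|c\|^2$. For $x\in Z$ and a unit vector $u$, the second derivative of $\psi$ along $u$ is $2\|Ju\|^2$. If it vanishes, the fourth derivative is $6\|D^2c[u,u]\|^2>0$. By compactness, the larger of the two derivatives is bounded away from zero.

By (7) and Lemma 1, the segments in $\{f\le F\}$ approach $Z$, and their lengths tend to zero, uniformly as $a\to\infty$. So for large $a$, on each segment $[x,x+v]$ a derivative of one order $j\in\{2,4\}$ is at least $1/C$ throughout. The $j$th finite difference of $\psi$ with spacing $\|v\|/j$ is then at least $\|v\|^j/C$. It is also at most $2^{j-1}\operatorname{osc}\psi$. Hence

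$$\operatorname{osc}\|c\|^2\ge\|v\|^4/C .$$

We distinguish three cases.

- If $p\ge2$, then $\operatorname{osc}\|c\|^p\ge(\operatorname{osc}\|c\|^2)^{p/2}\ge\|v\|^{2p}/C$.
- If $m=1$, then $\operatorname{osc}|c|\ge\frac12\operatorname{osc}c\ge\|v\|^2/C$ by Lemma 1. Again $\operatorname{osc}|c|^p\ge\|v\|^{2p}/C$.
- Otherwise $p<2$. The mean value theorem and $\|c\|^p\le D/a$ give $\operatorname{osc}\|c\|^p\ge a^{(2-p)/p}\|v\|^4/C$.

In each case, $a\operatorname{osc}\|c\|^p\ge\|v\|(a^\vartheta\|v\|)^i/C$ with $i=2p-1$ or $i=3$. Also $\operatorname{osc}\varphi\le C\|v\|$. Therefore a step with $a^\vartheta\|v\|\ge T\ge1$ satisfies
$$\Delta_k\ge(T/C-C)\|v\|.$$
Choose $T$ with $T/C-C\ge2D/\ell$. Since $\sum\Delta_k\le D$, such steps have total length at most $\ell/2$. The other steps are shorter than $Ta^{-\vartheta}$, so there are at least $\ell a^\vartheta/(2T)$ of them. $\square$

**Corollary 1.** *Let Condition 1 hold, let $m=1$ or $p\ge2$, and suppose that every critical point in $Z$ minimizes $\varphi$ on $M$. Fix $H_0$, $x_0\in Z$ and $0<\varepsilon_0<\varphi(x_0)-\varphi^*$. As $a\to\infty$, the r-algorithm reaches the level $\varphi^*+\varepsilon_0$ in $\Theta(a^{1/(2p-1)})$ iterations. This is within a constant factor of the least number of segments of any monotone path from $x_0$ to that level.*

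**Proof of Corollary 1.** By compactness, there is $\varepsilon\in(0,1]$ such that, for large $a$, the inequalities $f(x)\le F$ and $\sigma(x)\le\varepsilon$ imply $\varphi(x)\le\varphi^*+\varepsilon_0/2$. At a point satisfying (19), we also have $a\|c\|^p\le\varepsilon(\varepsilon/a)^{1/(2p-1)}\to0$. Theorem 3 thus gives the upper bound.

Along any monotone path to the required level, $\varphi$ decreases by at least $\varphi(x_0)-\varphi^*-\varepsilon_0$. Since $\nabla\varphi$ is bounded on the path, its length is bounded below independently of $a$. Theorem 6 gives the lower bound. $\square$

## 6. Application to Test Functions

In these examples $H_0=I$, $f(x_0)\le F$, and $a$ is sufficiently large.

### 6.1. Nonsmooth and Smooth Rosenbrock Functions

Let
$$f(x)=(1-x_1)^2+a|x_2-x_1^2|^p .$$
Conditions 1 and 3 hold for every $F>0$, with $\bar\lambda=0$. For $p=1$, this is a function of the type used in the experiments of [7]. The r-algorithm converges linearly on it and needs $O(a\ln(2/\varepsilon))$ iterations. For $p=2$, it needs $O(a^{1/3}+\ln(1/\varepsilon))$ iterations. In both cases the power of $a$ is optimal in the sense of Corollary 1.

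### 6.2. Multidimensional Ellipsoidal Ravine

The curved test ravine of [6] is the case $p=2$ of
$$f(x)=(1-x_1)^2+a\Big|1-\sum_{i=1}^nx_i^2/b_i\Big|^p,\qquad b_1=1,\quad b_i>0 .$$
Condition 1 holds because $c$ has a definite Hessian. The critical points on the ellipsoid are $(\pm1,0,\dots,0)$, with values $0$ and $4$. For $0<F<4$, only the minimizer belongs to $Z$. It is degenerate, so Condition 2 fails, but Corollary 1 applies. Descending from a fixed point of $Z$ to a fixed lower positive level takes $\Theta(a^{1/3})$ iterations for $p=2$, and $\Theta(a)$ iterations for $p=1$.

### 6.3. Orthogonality Constraints

For a matrix variable $Y$ with more rows than columns, let
$$f(Y)=\varphi(Y)+a\|Y^TY-I\|_F,$$
where $\varphi\in C^2$ is bounded below and $c$ takes values in the symmetric matrices. The constraint is regular, and $D^2c[V,V]=2V^TV\ne0$ for $V\ne0$. Theorem 3 therefore gives an $\varepsilon$-stationary point in $O(a/\varepsilon^2)$ iterations, without any convexity of $\varphi$.

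## 7. Conclusions

In a stiff ravine whose bottom is regular and curved in every tangent direction, the dilation matrix keeps up with the level surfaces as they turn. It does so whether the walls are smooth or meet at a kink. This proves, for the class (1), a form of the explanation proposed in [6], and extends it to the nonsmooth case left open there. When $m=1$ or $p\ge2$, the resulting speed is the best that monotone straight steps permit, up to a constant factor.

The results have several limits.

- They count line searches, not function evaluations.
- The constants and the threshold $a_0$ come from compactness. They do not describe the dependence on dimension or cover any particular numerical value of $a$.
- Searches that jump over a ridge, ravines that violate (6), and the Hestenes–Stiefel variant without restarts are not covered.
- For $m\ge2$ and $p<2$, a gap remains between the upper exponent $1/(2p-1)$ and the exponent $2/(3p)$ proved for arbitrary monotone paths.
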